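# Precision gains from negative control infections that the primary infection can alter

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control outcome (NCO), such as an infection that a vaccine does not target, can sharpen the analysis of a prevention trial because it shares unmeasured exposure with the primary infection. Existing methods require that the primary infection have no effect on the NCO. Viral interference, behavior change after diagnosis, and the end of routine testing can all violate this requirement. We determine what precision gain survives when the NCO is unaffected by treatment only until the primary infection.

Without a model for exposure, or with only the first NCO event time, the Kaplan–Meier estimator is already efficient. When recurrent NCO events follow a Poisson process with rate proportional to exposure, we derive the efficient influence function in closed form and attain it with a tuning-free estimator. The exposure distribution, its relation to the primary outcome, and the baseline NCO rate are unspecified.

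The answer is governed by the earliest primary infections. If their incidence grows like $t^\alpha$, exactly $\lceil\alpha\rceil-1$ moments of exposure can be used for adjustment. The usual case, $\alpha=1$, is a boundary case. The first-order gain is zero, but the minimax gain decays only as $1/\log n$, and we find its exact constant. In an example with 2700 participants and 4% incidence, the variance reduction is 6.1%, against 5.8% from a first NCO event time that the primary infection cannot alter.

## 1 Background

Exposure to a pathogen strongly predicts infection but is seldom measured. Etievant et al. [1] proposed using infections with untargeted HPV strains in its place. Ashby et al. [2] extended this idea to a right-censored NCO event time. In the HVTN 704/HPTN 085 trial, they report a reduction of about 27% in estimated variance from adjusting for the time to a bacterial sexually transmitted infection.

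These methods assume that treatment has no effect of any kind on the NCO. As noted in [2, 3], the primary outcome must then have no effect on the NCO either. We call such an effect *feedback*. The antigen specificity of a vaccine argues against a direct effect on other pathogens, but it does not argue against feedback. One respiratory virus can interfere with another [4], and sexual behavior changes after an HIV diagnosis [5]. A diagnosis can also trigger extra testing or end routine testing. In each case, a treatment that prevents the primary infection changes the recorded NCO.

How much is a negative control worth if it can be trusted only until the primary infection? Discarding the later NCO events does not settle the matter, because the remaining observation window depends on both treatment and exposure. To our knowledge, the question has not been studied.

Two lines of work are close to ours. First, post-randomization histories can recover information lost to dropout [6, 7]. That gain rests on assumptions about dropout and disappears when follow-up is complete. Second, Wang, Qin and Chiang [8] and Huang and Wang [9] studied recurrent events whose observation ends at an informative time. We borrow their mixed Poisson model, their estimate of a participant's frailty, and a version of their product-limit estimator. Our contribution is to determine how much this structure, combined with randomization, can improve estimation of the treatment effect on the event that ends observation.

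Section 2 gives the assumptions, two impossibility results, the efficient estimator, and the minimax risk in the boundary case. Section 3 evaluates the gain at practical sample sizes, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Notation and Data Structure

Let $A\in\{0,1\}$ be the randomized treatment and $\pi_a=P(A=a)$. Put $c_1=1/\pi_1$ and $c_0=-1/\pi_0$. A subscript $a$ on a moment denotes conditioning on $A=a$.

Let $Y>0$ be the primary event time, $C>0$ the dropout time, and $t_0$ the landmark time. The primary data are
$$V=(T,\Delta),\qquad T=\min(Y,C,t_0),\qquad \Delta=I\{Y\le\min(C,t_0)\}.$$
Let $N(t)$ count the NCO events in $[0,t]$ that occur strictly before $T$, and let $K=N(T)$. We observe $n$ independent copies of $O=(A,V,N(\cdot))$.

NCO events from $T$ onward may also be recorded. Their law given $O$ is unrestricted, so it can be held fixed in every submodel below. Our lower bounds therefore also apply to estimators that use them.

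### 2.2 Estimand, Causal Assumptions, and Identification

Let $S_a(t)=P\{Y(a)>t\}$. As in [2], the estimand is
$$\theta=\log\frac{1-S_1(t_0)}{1-S_0(t_0)}.$$

**Assumption 1 (Randomized trial).** Consistency holds, there is no interference, and $A$ is independent of the potential outcomes. In each arm, $\pi_a>0$ and $S_a(t_0)<1$.

**Assumption 2 (Independent censoring).** $C\perp Y\mid A$, and $P(T=t_0,\Delta=0\mid A=a)>0$ for both $a$.

These are the assumptions of an ordinary Kaplan–Meier analysis, and they allow treatment to affect dropout. Independent censoring does not restrict the law of $V$ [10]. We write $\hat\theta_{\rm KM}$ for the Kaplan–Meier estimator of $\theta$ and $\varphi(A,V)$ for its influence function, which is bounded and has mean zero in each arm [11].

**Assumption 3 (Negative control until infection).** There is a counting process $N^*$ on $[0,t_0]$, independent of $A$, such that $N(t)=N^*(t)$ for $t<T$.

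The process $N^*$ records the NCO events a participant would have while uninfected and under surveillance. The NCO assumption of [2] requires agreement after infection as well. The next result shows what can happen when that agreement is wrongly assumed. It is an instance of post-treatment selection bias [12].

**Proposition 1.** *Suppose there is no dropout. Let $H$ be an NCO summary whose law given $\Delta$ is fixed and common to both arms. Put $p_a=E_a\Delta$ and $m_a(H)=E_a(\Delta\mid H)$. Let $r^2$ be the fraction of $\operatorname{Var}\Delta$ explained by $H$ when $p_0=p_1=p\in(0,1)$. As $p_0,p_1\to p$,*
$$E\{m_1(H)-m_0(H)\}=\{1-r^2+o(1)\}(p_1-p_0).$$

Here adjustment multiplies both the effect and the residual variance by $1-r^2$. The reported variance falls, but so does the signal-to-noise ratio.

Our positive results use one further assumption, which gives a specific form to the shared exposure.

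**Assumption 4 (Persistent exposure).** There is an unmeasured $U>0$, independent of $A$, such that given $(A,U,V)$ the process $N^*$ is Poisson with mean function $U\Gamma(t)$. The unknown function $\Gamma$ is continuous and strictly increasing, with $\Gamma(0)=0$ and $\Gamma(t_0)=1$.

The law of $U$ and the law of $V$ given $(A,U)$ are arbitrary. In particular, we assume neither proportional hazards for $Y$ nor a homogeneous treatment effect.

### 2.3 Efficiency calculations

Regularity and efficiency have their usual meaning [13, Chapter 25], relative to the bounded perturbations described in Appendix A. Write $G=\Gamma(T)$ for the fraction of a participant's expected NCO events that falls in the observation window. We use two conditions.

- **(C1)** $U$ has no atoms. In each arm, the law of $(U,V)$ has the same null sets as the product of its marginals.
- **(C2)** There is an integer $d\ge0$ such that (i) $E\{(1+U)^kG^{-d}\}<\infty$ for every $k$, and (ii) in at least one arm, $E_a(G^{-d-1}\mid U)=\infty$ almost surely.

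For example, suppose that $U$ is atomless with all moments finite, that dropout is independent of $(U,Y)$ within arms and bounded away from time zero, and that
$$P(Y>t\mid U,A=a)=\exp\{-\lambda_aU\Gamma(t)^\alpha\}.\tag{1}$$
Then $E_a(G^{-j}\mid U)$ is finite exactly when $j<\alpha$, in which case it is $O(1+U)$. Both conditions hold, with $d=\lceil\alpha\rceil-1$.

**Theorem 1 (Two settings with no gain).** *Suppose the true law satisfies Assumptions 1–4 and (C1), and $P(T\le t)>0$ for every $t>0$. Then $\hat\theta_{\rm KM}$ is efficient in both of the following models:*

*(a) the model defined by Assumptions 1–3, with all NCO events recorded;*

*(b) the model defined by Assumptions 1–4, with only the first NCO event time recorded, even if $\Gamma$ is known.*

Thus neither repeated NCO events nor the exposure model gives a first-order gain alone. Together they can. Define
$$Z_j=\frac{K(K-1)\cdots(K-j+1)}{G^j},\qquad Z=(Z_1,\dots,Z_d)^\top.$$
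Given $(A,U,V)$, the count $K$ is Poisson with mean $UG$, so $E(Z_j\mid A,U,V)=U^j$. Hence $Z_j$ has the same mean in both arms, however treatment changes the window.

To account for the unknown $\Gamma$, define
$$\rho(t)=E\{N(t)I(T\ge t)\},\qquad B_j(t)=E\{c_AU^jI(T<t)\},\qquad w_j=jB_j/\rho,$$
$$dM(t)=dN(t)-I(T\ge t)N(t)\frac{d\Gamma(t)}{\Gamma(t)},\qquad 
\zeta_j=c_A(Z_j-EU^j)+\int_0^{t_0}w_j\,dM.$$
Let $w$ and $\zeta$ be the corresponding $d$-vectors, and put
$$\chi=E(c_AZ\varphi),\qquad 
\Sigma=E\zeta\zeta^\top=\sum_a\frac{\operatorname{Var}_aZ}{\pi_a}+\int_0^{t_0}ww^\top\rho\,\frac{d\Gamma}{\Gamma}.$$

**Theorem 2 (Efficient influence function).** *Under Assumptions 1–4, (C1) and (C2), the efficient influence function of $\theta$ is*
$$\varphi^*=\varphi-\chi^\top\Sigma^{-1}\zeta,$$
*and the efficiency bound is $E\varphi^2-\chi^\top\Sigma^{-1}\chi$. If $d=0$, then $\varphi^*=\varphi$.*

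Randomization balances the whole distribution of exposure, yet only its first $d$ moments improve precision. Estimating $U^j$ without bias from a short window costs variance of order $G^{-j}$. The participants infected earliest therefore decide which moments are usable. In the language of Chen and Santos [14], balance in exposure supplies only $d$ locally overidentifying restrictions.

### 2.4 An efficient estimator

Let $\bar N=\sum_iN_i$ and $R(t)=\sum_iN_i(t)I(T_i\ge t)$. Estimate $\Gamma$ by
$$\hat\Gamma(t)=\prod_{s>t}\frac{R(s)}{R(s)+1},$$
where the product runs over the jump times of $\bar N$. Let $\hat Z_i$ be $Z_i$ with $\hat\Gamma(T_i)$ in place of $G_i$. Let $n_a$ be the arm sizes and $e_i=(2A_i-1)/n_{A_i}$. Our estimator is
$$\hat\theta=\hat\theta_{\rm KM}-\hat\chi^\top\hat\Sigma^{-1}\sum_ie_i\hat Z_i.\tag{2}$$
Here $\hat\chi=n^{-1}\sum_ic_{A_i}\hat Z_i\hat\varphi_i$, where the $\hat\varphi_i$ are the usual plug-in Kaplan–Meier influence values, and
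$$\hat\Sigma=\sum_a\frac{\widehat{\operatorname{Var}}_a\hat Z}{\pi_a}+\frac1n\int\hat w\hat w^\top d\bar N,\qquad 
\hat w_j(t)=\frac{j\sum_ic_{A_i}\hat Z_{ij}I(T_i<t)}{R(t)}.$$

**Theorem 3 (Asymptotic linearity).** *Suppose Assumptions 1–4 and (C2)(i) hold with $d\ge1$. Then $\hat\chi$ and $\hat\Sigma$ are consistent, and*
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\varphi^*(O_i)+o_p(1).$$
*The asymptotic variance is at most that of $\hat\theta_{\rm KM}$. If (C1) and (C2)(ii) also hold, $\hat\theta$ is efficient.*

Once $d$ is specified, the estimator requires no smoothing, censoring model, or estimate of the exposure distribution. Wald intervals can use the variance estimate $(n^{-1}\sum_i\hat\varphi_i^2-\hat\chi^\top\hat\Sigma^{-1}\hat\chi)/n$.

### 2.5 The gain when infections start immediately

If both infections have positive, finite rates at time zero, then $\alpha=1$ in (1), and Theorem 2 gives no gain. However, the variance of $Z_1$ diverges only logarithmically, so the first-order theory is a poor guide. We therefore compute the second-order minimax risk, in the spirit of Golubev and Levit [15]. Borderline inverse weights also lead to logarithmic rates in Khan and Tamer [16].

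In this subsection there is no dropout, the arm sizes are fixed at $n_a=\pi_an+O(1)$, and the target is the risk difference $\psi=p_1-p_0$. Fix a reference law that satisfies Assumptions 1–4 and the following condition.

- **(C3)** $U$ lies in a compact subset of $(0,\infty)$, and $\Gamma(t)/t\to\gamma\in(0,\infty)$ as $t\downarrow0$. Given $A=a$ and $U=u$, the time $Y$ has a uniformly bounded density $f_a(t\mid u)$ on $(0,t_0]$. As $t\downarrow0$, this density converges uniformly in $u$ to a limit $f_a(0\mid u)$ that is bounded away from zero.

At the reference law, define
$$\sigma^2=\sum_a\frac{p_a(1-p_a)}{\pi_a},\qquad 
\kappa=\sum_a\frac{\operatorname{Cov}_a(\Delta,U)}{\pi_a},\qquad 
b_a=\frac{E\{Uf_a(0\mid U)\}}{\gamma},\qquad b=\sum_a\frac{b_a}{\pi_a}.$$
Let $\mathcal N_n$ contain the laws in the model that have the same $\Gamma$ and under which, in each arm, the density of $(U,V)$ relative to the reference law is within $(\log n)^{-2}$ of one. For a constant $x$, consider
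$$\hat\psi_x=\sum_ie_i\left[\Delta_i-\frac{x}{\log n}\,K_i\,I(T_i>n^{-1/2})\min\{1/\hat\Gamma(T_i),\,n\}\right].\tag{3}$$

**Theorem 4 (Exact logarithmic gain).** *Under these conditions,*
$$\inf_{\hat\psi}\ \sup_{P\in\mathcal N_n}\ nE_P\{\hat\psi-\psi(P)\}^2
=\sigma^2-\frac{2\kappa^2/b+o(1)}{\log n},$$
*where the infimum is over all estimators, including those that know $\Gamma$. Uniformly over $\mathcal N_n$,*
$$nE_P\{\hat\psi_x-\psi(P)\}^2=\sigma^2+\frac{bx^2/2-2\kappa x+o(1)}{\log n}.$$
*In particular, (3) attains the minimax risk at $x=2\kappa/b$.*

The unadjusted estimator has scaled risk $\sigma^2+O\{(\log n)^{-2}\}$ on $\mathcal N_n$. If exposure is prognostic, so that $\kappa>0$, every $x\in(0,4\kappa/b)$ improves on it. Estimating $\Gamma$ costs nothing to this order.

## 3 Numerical Illustration

We take $t_0=1$, known $\Gamma(t)=t$, no dropout, and two identically distributed arms. Exposure is gamma distributed with squared coefficient of variation 4, and the primary outcome follows (1) with $\alpha=1$. Without feedback, 20% of participants would have an NCO event.

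With the best coefficient, adjustment for a variable reduces the variance by its squared correlation with $\Delta$. For $Z^s=KI(T>s)/T$, that correlation follows from
$$EZ^s=E(U;T>s),\qquad E(Z^s\Delta)=E(U\Delta;T>s),\qquad E(Z^s)^2=E(U^2+U/T;T>s).$$
We set $s=n^{-1/2}$, as in (3). The two benchmarks require the absence of feedback. One adjusts optimally for the first NCO event time, and the other adjusts linearly for the complete count. The entries of Table 1 are population values obtained by numerical integration, and they do not rely on (C3).

**Table 1.** Variance reduction (%) relative to the unadjusted estimator.

| Primary incidence | First event time, no feedback | Complete count, no feedback | $Z^s$, $n=2700$ | $Z^s$, $n=10^6$ |
|---|---|---|---|---|
| 1% | 1.5 | 2.3 | 2.0 | 2.0 |
| 4% | 5.8 | 8.0 | 6.1 | 5.3 |
| 12% | 15.0 | 17.3 | 8.8 | 6.1 |

The gain from $Z^s$ tends to zero with $n$, but much of it remains at any feasible trial size. The logarithmic term in $\operatorname{Var}_aZ^s$ is $\tfrac12b_a\log n$, and $b_a$ is proportional to the primary infection rate. Protection against feedback therefore costs least when the endpoint is rare.

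## 4 Discussion

When the primary infection can alter the NCO, the first NCO event time has no first-order value for estimating efficacy. Recurrent events can retain value under persistent exposure, because a short window still gives an unbiased estimate of exposure. Trials that plan NCO adjustment should therefore record every episode. Surveillance before randomization would also help, since it bounds $G$ away from zero if Assumption 4 extends to that period.

The main limitation is Assumption 4. It excludes individual fluctuations in exposure, as well as an effect of NCO events on the primary hazard, which [2] permits. Theorem 1(a) shows that some restriction beyond Assumption 3 is necessary. Ours has a testable consequence: given $(A,V,K)$, the NCO times are a sample from the distribution function $\Gamma/\Gamma(T)$. Clustering of NCO events just before primary infections would contradict it.

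We have omitted baseline covariates, and Theorem 4 is proved only for the risk difference with complete follow-up. We have not reanalyzed HVTN 704/HPTN 085, and we make no claim about the extent of feedback in that trial.

## A Key proofs

### A.1 Proposition 1

Let $\ell_0$ and $\ell_1$ be the densities of $H$ given $\Delta=0$ and $\Delta=1$. Bayes' rule gives $m_a=m(\cdot\,;p_a)$, where $m(\cdot\,;p)=p\ell_1/\{p\ell_1+(1-p)\ell_0\}$. The derivative of $m$ in $p$ is $m(1-m)/\{p(1-p)\}$. It is continuous and locally bounded, and its mean at $p_0=p_1=p$ is $1-r^2$. The pooled law of $H$ converges in total variation, so dominated convergence gives the claim. ∎

### A.2 Theorem 1

Let $\mathcal L$ be the space of square-integrable functions of the observed data that have mean zero in each arm. Let $\mathcal T\subset\mathcal L$ be the closed span of the scores. Since $\theta$ depends only on the law of $(A,V)$, the function $\varphi$ is a gradient. The efficient influence function is $\varphi$ minus its projection on $\mathcal T^\perp$.

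With $\Gamma$ fixed, each of our models has the same form. A latent variable $X$, either $N^*$ or $U$, has a common law in the two arms. The laws of $(X,V)$ are otherwise free, and the data arise from $(X,V)$ through a known kernel. We perturb these laws by factors $1+\epsilon h_a(X,V)$, where the $h_a$ are bounded and centered and $E_0(h_0\mid X)=E_1(h_1\mid X)$. The next lemma is the standard adjoint calculation for such models [13, Section 25.5].

**Lemma 1.** *A function $F=c_Af_A\in\mathcal L$ is orthogonal to all these scores if and only if there is a single function $g$ with $E_a(f_a\mid X,V)=g(X)$ for both $a$.*

*Proof.* The observed score is the conditional expectation of $h_A$ given the data. With $g_a=E_a(f_a\mid X,V)$, its inner product with $F$ is $E_1(g_1h_1)-E_0(g_0h_0)$. This proves sufficiency.

For necessity, first perturb one arm at a time with $E_a(h_a\mid X)=0$. This shows that $g_a$ depends only on $X$. Taking $h_0=h_1=h(X)$ then shows that $g_1-g_0$ is constant. Both have mean zero, so they are equal. ∎

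It suffices to show that $\mathcal T^\perp=\{0\}$ in each part of the theorem.

*Part (a).* Take $X=N^*$. By (C1) and $N^*\perp V\mid(A,U)$, the law of $(N^*,V)$ in each arm is equivalent to the product of its marginals. Lemma 1 and Fubini's theorem show that, for almost every $v=(t,\delta)$, the variable $g(N^*)$ is almost surely a function of the path before $t$. It is therefore constant on $\{N^*(t)=0\}$.

In at least one arm, $t$ can be taken arbitrarily small. These events then increase to an event of probability one. Hence $g$ is constant, and so zero. The data are a function of $(X,V)$, so $f_a=g=0$.

*Part (b).* Take $X=U$ and fix $\Gamma$. For $v=(t,\delta)$ and $z<\Gamma(t)$, let $F_{a,v}(z)$ be the value of $f_a$ when the first NCO event occurs at $\Gamma^{-1}(z)$. For $z\ge\Gamma(t)$, let it be the value when no event is observed. By Lemma 1 and (C1), for almost every $v$,
$$\int_0^\infty F_{a,v}(z)\,ue^{-uz}\,dz=g(u)$$
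for almost every $u$ under the law of $U$.

The left side is analytic in $u>0$, and $U$ is atomless. Any two of these transforms therefore coincide. By uniqueness of Laplace transforms, the $F_{a,v}$ agree almost everywhere with a single function. That function is constant beyond arbitrarily small values of $\Gamma(t)$, so it is constant. Since $f_a$ is centered, $f_a=0$. Letting $\Gamma$ vary can only enlarge $\mathcal T$. ∎

### A.3 Theorem 2

Put $W=(A,V,K)$, and let $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Given $(U,W)$, the NCO times are an ordered sample from $\Gamma/G$ on $[0,T]$, a law that does not involve $U$. In reversed time, each has hazard $d\Gamma/\Gamma$, and $M$ is the associated martingale, as in [17]. Hence, for $q\in L^2(\rho\,d\Gamma/\Gamma)$,
$$E\Big(\int q\,dM\,\Big|\,U,W\Big)=0,\qquad E\Big(\int q\,dM\Big)^2=\int q^2\rho\,\frac{d\Gamma}{\Gamma}.\tag{4}$$

*Step 1: $\zeta$ is square integrable.* The Poisson factorial moments give
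$$E(Z_j^2\mid A,U,V)=\sum_{l=0}^j\binom jl^2l!\,U^{2j-l}G^{-l},$$
which is integrable for $j\le d$. Next, $\rho(t)=\Gamma(t)E(U;T\ge t)\ge\Gamma(t)E(U;T=t_0)$. Minkowski's inequality gives
$$\Big(\int B_j^2\,\frac{d\Gamma}{\Gamma^2}\Big)^{1/2}\le E(|c_A|U^jG^{-1/2})<\infty,$$
so $w_j\in L^2(\rho\,d\Gamma/\Gamma)$. The formula for $\Sigma$ follows from (4). The matrix is nonsingular because $1,Z_1,\dots,Z_d$ are linearly independent polynomials in $K$.

*Step 2: $\zeta_j\in\mathcal T^\perp$.* By Lemma 1 and (4), $\zeta_j$ is orthogonal to the scores for the laws of $(U,V)$. To perturb $\Gamma$, let $q$ be bounded and zero near the origin, and put
$$Q(t)=\int_t^{t_0}q\,\frac{d\Gamma}{\Gamma},\qquad \Gamma_\epsilon=\Gamma e^{-\epsilon Q}.$$
Then $d\Gamma_\epsilon/d\Gamma=(1+\epsilon q)e^{-\epsilon Q}$. The score of the Poisson likelihood given $(A,U,V)$ is
$$\int q\,dM-Q(T)(K-UG).\tag{5}$$
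Since $\operatorname{Cov}(Z_j,K\mid A,U,V)=jU^j$, the inner product of (5) with $\zeta_j$ is
$$\int jB_jq\,\frac{d\Gamma}{\Gamma}-jE\{c_AU^jQ(T)\},$$
which is zero by Fubini's theorem.

*Step 3: only polynomials in $U$ occur.* Let $F=c_Af_A\in\mathcal T^\perp$, and put $\bar f_a=E_a(f_a\mid V,K)$. By Lemma 1 and (C1), for almost every $v=(t,\delta)$ in either arm,
$$\sum_k\bar f_a(v,k)P_k\{u\Gamma(t)\}=g(u)\tag{6}$$
for almost every $u$, with absolute convergence. Let $\bar u\le\infty$ be the essential supremum of $U$. The left side of (6) is analytic on $|u|<\bar u$. Since $U$ is atomless, these analytic functions all coincide. We take $g$ to be their common value.

For a Poisson variable with mean $u\tau$, the ratio $\partial_u^jP_K(u\tau)/P_K(u\tau)$ is a Charlier polynomial with second moment $j!\tau^j/u^j$. Differentiating (6) and applying Cauchy–Schwarz gives Bhattacharyya's inequality,
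$$E_a(\bar f_a^2\mid U,V)\ge\frac{g^{(j)}(U)^2\,U^j}{j!\,G^j}.$$
Take $j=d+1$ in the arm specified by (C2)(ii). The left side is integrable, so $g^{(d+1)}(U)=0$ almost surely. By analyticity, $g$ is a polynomial of degree at most $d$.

Uniqueness of power series coefficients in (6), together with centering, now gives a vector $\beta$ such that
$$E(F\mid W)=c_A\sum_{j=1}^d\beta_j(Z_j-EU^j).$$

*Step 4: projection.* The remainder $F'=F-\beta^\top\zeta$ lies in $\mathcal T^\perp$ and satisfies $E(F'\mid U,W)=E(F'\mid W)=0$. It is therefore orthogonal to $\varphi$, to each $c_A(Z_j-EU^j)$, and to the second term of (5).

Since $F'$ is orthogonal to (5), it is also orthogonal to $\int q\,dM$. By (4), this extends to every $q\in L^2(\rho\,d\Gamma/\Gamma)$, so $F'\perp\zeta$. Thus the projection of $\varphi$ on $\mathcal T^\perp$ equals its projection on the span of $\zeta$. Finally, $E(\zeta\varphi)=\chi$ by (4). ∎

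### A.4 Theorem 3

Let $\mathcal W=(W_1,\dots,W_n)$ and $\bar M=\sum_iM_i$. Given $\mathcal W$, the process $\bar M$ is a martingale in reversed time. Its predictable variation has increments $R\,d\Gamma/\Gamma$, and $R$ is predictable in that direction. Put
$$\eta=\tfrac14E(1-e^{-U};T=t_0),\qquad J(t)=I\{R(t)\ge\eta n\Gamma(t)\},$$
and define $L$ by
$$L(t)=1+\int_{(t,t_0]}\frac{LJ}{R}\,d\bar M,$$
with the convention $0/0=0$.

**Lemma 2.** *For $t>0$,*
$$E\{L(t)\mid\mathcal W\}=1,\qquad E[\{L(t)-1\}^2\mid\mathcal W]\le e^{1/\{\eta n\Gamma(t)\}}-1.$$
*For $s>0$, we have $J=1$ and $L=\Gamma/\hat\Gamma$ on $[s,t_0]$, except with probability at most $\sum_{l\ge0}\exp\{-2^{l-1}\eta n\Gamma(s)\}$.*

*Proof.* Solving the equation gives
$$L(t)=\exp\Big(-\int_t^{t_0}J\,\frac{d\Gamma}{\Gamma}\Big)\prod_{u>t}\Big\{1+\frac{J(u)}{R(u)}\Big\},$$
with the product taken over the jumps of $\bar N$. This equals $\Gamma(t)/\hat\Gamma(t)$ if $J=1$ on $(t,t_0]$. Given $\mathcal W$, it is bounded and hence a martingale. Its predictable variation is at most $\int_t^{t_0}L^2\,d\Gamma/(\eta n\Gamma^2)$. Gronwall's inequality gives the moment bound.

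Next, $R(t)$ is at least the number of participants with $T=t_0$ and $N(t)\ge1$. This number is nondecreasing in $t$, and by concavity its mean is at least $4\eta n\Gamma(t)$. By Chernoff's inequality, it falls below $2\eta n\Gamma(t)$ with probability at most $e^{-\eta n\Gamma(t)/2}$. Apply this at the points where $\Gamma(t)=2^l\Gamma(s)$, and use monotonicity between them. ∎

Since $EG^{-1}<\infty$, we can choose $s_n$ with $n\Gamma(s_n)\to\infty$ and $nP(T\le s_n)\to0$. With probability tending to one, every $T_i$ exceeds $s_n$ and $\hat Z_{ij}=Z_{ij}L(T_i)^j$. Lemma 2 and Doob's inequality give $\sup_{t\ge s_n}|L(t)-1|\to0$ in probability.

Expand $L^j=1+j(L-1)+O\{(L-1)^2\}$. On the event $\min_iT_i>s_n$, the conditional mean of $\sum_i|e_i|Z_{ij}\{L(T_i)-1\}^2$ is at most a constant times $\sum_i|e_i|Z_{ij}/(nG_i)=O_p(1/n)$. Therefore
$$\sum_ie_i\hat Z_{ij}=\sum_ie_iZ_{ij}+\frac1n\int w_{nj}\,d\bar M+O_p(1/n),$$
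where
$$w_{nj}=jnB_{nj}LJ/R,\qquad B_{nj}(t)=\sum_ie_iZ_{ij}I(T_i<t).$$

By Lenglart's inequality [11], replacing $w_{nj}$ by $w_j$ causes an error of $o_p(n^{-1/2})$, provided that
$$\int(w_{nj}-w_j)^2\,\frac Rn\,\frac{d\Gamma}{\Gamma}\to0\quad\text{in probability}.\tag{7}$$
On $[\epsilon,t_0]$, this follows from the uniform convergence of $R/n$, $B_{nj}$ and $LJ$ to $\rho$, $B_j$ and $1$. On $(0,\epsilon)$, the definition of $J$ and Minkowski's inequality give, with probability tending to one,
$$\int_0^\epsilon w_{nj}^2\,\frac Rn\,\frac{d\Gamma}{\Gamma}\le\text{const}\cdot\Big\{\sum_i|e_i|Z_{ij}G_i^{-1/2}I(T_i<\epsilon)\Big\}^2.\tag{8}$$
The sum converges to $E(|c_A|U^jG^{-1/2};T<\epsilon)$, which vanishes as $\epsilon\downarrow0$. The corresponding integral for $w_j$ has mean $\int_0^\epsilon w_j^2\rho\,d\Gamma/\Gamma$, which also vanishes. This proves (7), and hence
$$\sum_ie_i\hat Z_i=n^{-1}\sum_i\zeta(O_i)+o_p(n^{-1/2}).$$

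It remains to prove consistency. The ratios $G_i/\hat\Gamma(T_i)$ tend to one uniformly in $i$, and the errors $\hat\varphi_i-\varphi_i$ tend to zero uniformly. This handles $\hat\chi$ and the first part of $\hat\Sigma$.

For the second part, $\hat w\to w$ uniformly on $[\epsilon,t_0]$, and $E\,dN=\rho\,d\Gamma/\Gamma$. On $(0,\epsilon)$, with probability tending to one, $|\hat w_j|$ is bounded by a constant times the predictable process $(nJ/R)\sum_i|e_i|Z_{ij}I(T_i<\cdot)$. That process also satisfies (8), so Lenglart's inequality shows that its contribution is negligible as $\epsilon\downarrow0$. Substitution in (2) completes the proof. ∎

### A.5 Theorem 4

*Upper bound.* All estimates in this part are uniform over $\mathcal N_n$. Put $s=n^{-1/2}$ and $Z^s=KI(T>s)/G$. The law of $U$ is common to both arms, so
$$E_1Z^s-E_0Z^s=E_0(U;T\le s)-E_1(U;T\le s)=O(n^{-1/2}).$$
Condition (C3) gives
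$$\operatorname{Var}_aZ^s=E_a(U/G;T>s)+O(1)=\{b_a/2+o(1)\}\log n,$$
and $\sum_a\operatorname{Cov}_a(\Delta,Z^s)/\pi_a=\kappa+o(1)$. Expanding the square proves the stated risk formula for
$$\tilde\psi_x=\sum_ie_i(\Delta_i-xZ_i^s/\log n).$$

We now compare $\hat\psi_x$ with $\tilde\psi_x$. By Lemma 2, the weights in (3) equal $\min\{L(T_i)/G_i,n\}$ outside an event whose probability is smaller than any power of $1/n$. Both sets of weights are at most $n$, and $K$ has bounded moments, so we may use the latter weights. The difference between the estimators is then $-xD_n/\log n$, where
$$D_n=\sum_ie_iZ_i^s(L_i'-1),\qquad L_i'=\min\{L(T_i),nG_i\}.$$

For $T_i>s$, Lemma 2 and the inequality $(L-z)_+\le(L-1)^2/(z-1)$, valid for $z>1$, give
$$E\{(L_i'-1)^2\mid\mathcal W\}=O\{1/(nG_i)\},\qquad E(L_i'-1\mid\mathcal W)=O(1/n).$$
By Minkowski's inequality,
$$nED_n^2\le\text{const}\cdot E\Big(\sum_i|e_i|Z_i^sG_i^{-1/2}\Big)^2=O(1),$$
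because the last sum has bounded mean and variance $O\{1/(ns)\}$.

Also, $E(D_n\mid\mathcal W)$ has $L^2$ norm $O(1/n)$, while $\tilde\psi_x-\psi$ is $\mathcal W$-measurable with norm $O(n^{-1/2})$. The two scaled risks therefore differ by $O\{(\log n)^{-2}\}$.

*Lower bound.* We start from the direction that is least favorable for the primary data alone. That direction unbalances $U$ between the arms. We restore balance by changing the exposure of participants who are infected early, whose short windows reveal little about the change.

Expectations now refer to the reference law. Define
$$\xi(u)=\sum_a\frac{E_a(\Delta\mid U=u)-p_a}{\pi_a},$$
so that $E\xi(U)=0$ and $E\{U\xi(U)\}=\kappa$. Put
$$s_1=n^{-1/2}(\log n)^3,\qquad s_2=1/\log n,\qquad \ell=\log(s_2/s_1)\sim\tfrac12\log n,$$
and let $\omega(t)=I(s_1<t<s_2)/(\ell t)$, a probability density. Multiply the law of $(U,V)$ in arm $a$ by $1+\epsilon h_a$, where
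$$h_a=c_a(\Delta-p_a)-\frac{c_ab_a}{b}\,k_a,\qquad k_a=\frac{\xi(U)\,\omega(T)}{f_a(T\mid U)},$$
and $k_a=0$ outside the support of $\omega$.

We have $E_a(k_a\mid U)=\xi(U)$ and $(c_1b_1-c_0b_0)/b=1$. Thus $E_1(h_1\mid U)=E_0(h_0\mid U)$, and the path stays in the model. For $|\epsilon|\le\epsilon_n=n^{-1/2}\log n$, we have $|\epsilon h_a|=O\{(\log n)^{-3}\}$, so the path lies in $\mathcal N_n$ for large $n$. Since $E_a(k_a\mid V)=0$, the target along the path is exactly $\psi+\epsilon\sigma^2$.

The observed score at zero is $E_a(h_a\mid V,K)$. Its two terms are orthogonal, and
$$E_a\{E_a(k_a\mid V,K)^2\}=\int\omega(t)^2\sum_{k\ge0}\frac{\big(E[\xi(U)P_k\{U\Gamma(t)\}]\big)^2}{E[f_a(t\mid U)P_k\{U\Gamma(t)\}]}\,dt.$$
As $t\downarrow0$, the terms of the sum behave as follows.

- The term $k=0$ is $O(t^2)$, because $E\xi(U)=0$.
- The term $k=1$ is $t\kappa^2/b_a+o(t)$.
- The terms $k\ge2$ sum to $O(t^2)$, because $\xi$ is bounded and $f_a$ is bounded below near zero.

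Since $\int t\,\omega(t)^2dt=1/\ell$, the integral equals $\{\kappa^2/b_a+o(1)\}/\ell$. Moreover, $\sum_a\pi_a(c_ab_a/b)^2/b_a=1/b$. The Fisher information per participant at zero is therefore
$$I_0=\sigma^2+\frac{2\kappa^2/b+o(1)}{\log n}.$$
The observed densities are linear in $\epsilon$, and their ratios to the reference densities are at least $1-(\log n)^{-2}$. Hence $I_\epsilon\le I_0+O\{(\log n)^{-2}\}$ along the path.

Place a fixed smooth prior, rescaled to $[-\epsilon_n,\epsilon_n]$ and vanishing at the endpoints, on $\epsilon$. Its Fisher information is $O(\epsilon_n^{-2})$. The van Trees inequality [18] bounds the Bayes risk below by the squared slope of the target, divided by the sum of the average sample information and the prior information. Every estimator therefore satisfies
$$\sup_{P\in\mathcal N_n}nE_P\{\hat\psi-\psi(P)\}^2\ge\frac{\sigma^4}{I_0+O\{(\log n)^{-2}\}}
=\sigma^2-\frac{2\kappa^2/b+o(1)}{\log n}.$$
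This matches the upper bound at $x=2\kappa/b$. ∎
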